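# ON THE POLYNOMIAL ZEROS OF DEGREE THREE OF THE 3–J AND 6–J COEFFICIENTS AND THE LINES OF ZEROS OF THE 3–J COEFFICIENT

Claude

*Autonomous unpublished manuscript*

Closed form families of non-trivial zeros of degree 3 are obtained for the 3–j and the 6–j coefficients. They show that each coefficient has at least $CN\log N$ such zeros with angular momenta at most $N$, for a constant $C>0$ and all large $N$. For the 3–j coefficient it is proved that a straight line containing infinitely many non-trivial zeros of degree $n$ exists if and only if $n=1$ or $3$.

## INTRODUCTION

A zero of the 3–j or the 6–j coefficient has degree $n$ when the alternating sum for the coefficient has $n+1$ terms. Srinivasa Rao and Rajeswari¹ wrote the zeros of degree $n$ in terms of hypergeometric parameters subject to one Diophantine constraint. They noted that the constraint becomes more complicated as $n$ grows, and that only $n=1$ and $2$ had been studied in detail.

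In degree 1, Brudno² found families whose arguments are linear in a parameter, and Brudno and Louck³ gave general parametric solutions. In degree 2, Pell's equation yields infinite sequences of zeros (Louck and Stein⁴; Beyer, Louck and Stein⁵). Raynal *et al.*⁶ classified 3–j zeros by recurrence order and obtained infinite families in which the degree varies. For a fixed degree, the survey of Pain⁷ records infinitely many non-trivial 3–j zeros in degrees 1 and 2, and a rapid fall in the computed counts beyond degree 3. We know of no earlier infinite family of 6–j zeros of degree greater than 2. Nor do we know of an earlier line of non-trivial zeros of fixed degree greater than 1, for either coefficient.

Here we show that the constraints of degree 3 for both coefficients hold on explicit quadric surfaces. This gives lines of zeros and a lower bound of order $N\log N$ (Theorem 1). We then show that, for the 3–j coefficient, lines cannot be carried any further: they occur only in degrees 1 and 3, and those of degree 3 all lie on our surface, up to symmetry (Theorem 2).

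## CLOSED FORM EXPRESSIONS

Write $[x]_k=x(x-1)\cdots(x-k+1)$. The Regge square⁸ of a 3–j coefficient has rows $(J-2j_i)$, $(j_i-m_i)$ and $(j_i+m_i)$, where $J=j_1+j_2+j_3$. Its least entry is the degree $n$. After a symmetry it takes the form

$$\|R_{ik}\|=\begin{Vmatrix}P&D&Q+E-n\\E&Q&P+D-n\\Q+D-n&P+E-n&n\end{Vmatrix},\tag{1}$$

where $P,Q,D,E\ge n$ are arbitrary integers. The 3–j coefficient is a non-zero multiple of the coefficient of $\prod x_{ik}^{R_{ik}}$ in $(\det x)^J$, and hence of

$$F_n(P,Q;D,E)=\sum_{k=0}^n(-1)^k\binom nk[P]_k[Q]_k[D]_{n-k}[E]_{n-k}.\tag{2}$$

A zero is *trivial* if $J$ is odd and two rows or two columns of (1) agree. This happens exactly when $n$ is odd and $\{P,Q\}=\{D,E\}$.

The 6–j coefficient $\begin{Bmatrix}a&b&e\\d&c&f\end{Bmatrix}$ is a non-zero multiple of Racah's sum⁹

$$\sum_p(-1)^p(p+1)!\Big\{\prod_{i=1}^4(p-\alpha_i)!\prod_{j=1}^3(\beta_j-p)!\Big\}^{-1}.$$

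Here the $\alpha_i$ are $a+b+e$, $c+d+e$, $a+c+f$, $b+d+f$, and the $\beta_j$ are $a+b+c+d$, $a+d+e+f$, $b+c+e+f$. For integers $X,Y,U,V,W\ge n$, take

$$\begin{Bmatrix}(X+V)/2&(Y+V+W-n)/2&(X+Y+W-n)/2\\(X+U+W-n)/2&(Y+U)/2&(X+Y+U+V-2n)/2\end{Bmatrix},\tag{3}$$

and put $J=X+Y+U+V+W-2n$. Then

$$(\alpha_i)=(J+n-U,\ J+n-V,\ J+n-W,\ J),\qquad(\beta_j)=(J+n,\ J+X,\ J+Y).$$

Thus all triangle conditions hold, the degree is $n$, and $J$ is the largest perimeter. On setting $p=J+k$ and $Z=-J-2$, we find that (3) is a non-zero multiple of

$$G_n=\sum_{k=0}^n\binom nk[X]_k[Y]_k[Z]_k[U]_{n-k}[V]_{n-k}[W]_{n-k}.\tag{4}$$

A 6–j zero satisfying the triangle conditions is called non-trivial.

## ZEROS OF DEGREE THREE

*Theorem 1*—(a) Let $P,D,E\ge3$ be integers, and suppose that

$$(D-P)(E-P)=3P(P-1),\qquad Q=2P+D+E-1.\tag{5}$$

Then (1), with $n=3$, is a non-trivial zero of degree 3.

(b) Let $Y,U,V\ge3$ be integers with $U+V$ odd, and suppose that

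$$(U-Y)(V-Y)=5Y(Y-1),\quad 2X=U+V+4Y-1,\quad W=3X-3Y-1.\tag{6}$$

Then (3), with $n=3$, is a non-trivial zero of degree 3.

(c) There is a constant $C>0$ such that, for all large $N$, each coefficient has at least $CN\log N$ non-trivial zeros of degree 3 with $J\le N$.

For example, take $(P,D,E)=(2t,8t,4t-1)$ and $(Y,U,V)=(2t,12t,4t-1)$. For every integer $t\ge2$ we obtain the zeros of degree 3

$$\begin{pmatrix}14t-3&11t-3&5t\\10t-2&-5t-1&3-5t\end{pmatrix}=0,\qquad\begin{Bmatrix}8t-1&18t-4&22t-4\\27t-4&7t&15t-4\end{Bmatrix}=0.\tag{7}$$

PROOF: (a) Put $f_k=(P-k)(Q-k)$ and $g_k=(D-k)(E-k)$, so that

$$F_3=g_0g_1g_2-3f_0g_0(g_1-f_1)-f_0f_1f_2.$$

Let $x=Q-2$ and $\epsilon=D+E+P+x$. By (5), $g_0=Px$. Consequently

$$g_1=(P+1)(x+1)-\epsilon,\quad g_2=(P+2)(x+2)-2\epsilon,\quad f_0f_2=g_0(P-2)(x+2).$$

On substitution the terms free of $\epsilon$ cancel, leaving

$$F_3=2g_0\epsilon(\epsilon+P-2x-3)=2g_0\epsilon(2P+D+E-Q-1)=0.$$

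The zero is non-trivial because $Q>D,E$.

(b) Now put $f_k=(X-k)(Y-k)(Z-k)$ and $g_k=(U-k)(V-k)(W-k)$, so that

$$G_3=g_0g_1g_2+3f_0g_0(g_1+f_1)+f_0f_1f_2.$$

Let $x=X-2$, $y=Z-2$ and $z=Y$. Then $x+y+z+U+V+W=0$, and (6) gives

$$UV=2xz,\quad U+V=2x-4z+5,\quad W=3x-3z+5,\quad y=-2W.\tag{8}$$

In particular $g_0=-xyz$. Write $K=UV+VW+WU$, $\epsilon=K-xy-yz-zx$ and $l_k=(x+k)(y+k)$. Then

$$g_1=-l_1(z+1)-\epsilon,\qquad g_2=-l_2(z+2)-2\epsilon,$$
$$f_0=l_2z,\qquad f_1=l_1(z-1),\qquad f_0f_2=-g_0l_2(z-2).$$

Again the terms free of $\epsilon$ cancel, and

$$\begin{aligned}G_3&=2g_0\epsilon\{\epsilon+l_1(z+1)-l_2(z-1)\}\\&=2g_0\epsilon\{K+xy-2z(x+y)+3(x+y-z)+5\}.\end{aligned}$$

By (8), the last factor equals $W(U+V-2x+4z-6)+3x-3z+5=0$.

(c) Let $k=3$ or $5$. Choose coprime odd integers $r<s\le2r$, and an integer $w\ge3$ with $r\mid w$ and $s\mid w-1$. The positive integers

$$A=sw/r,\qquad B=kr(w-1)/s$$

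have opposite parity and satisfy $AB=kw(w-1)$. Hence $(w,w+A,w+B)$ serves as $(P,D,E)$ in (5) when $k=3$, and as $(Y,U,V)$ in (6) when $k=5$. In both cases $J\le33w$. Different triples $(r,s,w)$ give different zeros, since $A/w=s/r$.

Put $M=N/33$. If $r\le\sqrt{M/8}$, then $rs\le M/4$, and there are at least $M/(2rs)$ admissible values $w\le M$. Coprime odd pairs have positive density. Each sufficiently large dyadic range of $r$ therefore contributes at least a fixed positive amount to $\sum1/(rs)$, and the bound follows. ∎

## TWO PROPERTIES OF THE 3–J POLYNOMIAL

From now on $P,Q,D,E$ may be arbitrary numbers. Let $\omega$ be the $3\times3$ array with upper left block $\begin{pmatrix}P&D\\E&Q\end{pmatrix}$ and with all row and column sums equal to $n-1$. We write $F(\omega)$ for (2), the index $n$ being read from these sums.

Clearly $F$ is unchanged by transposition, and is multiplied by $(-1)^n$ when the first two rows are interchanged. We also have

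$$F_n=[D]_n[E]_n\ {}_3F_2(-n,-P,-Q;\,D-n+1,E-n+1;\,1).$$

The Weber–Erdélyi transformation¹⁰

$${}_3F_2(-n,a,b;d,e;1)=\frac{(e-a)_n}{(e)_n}\ {}_3F_2(-n,a,d-b;\,d,a+1-n-e;\,1)$$

therefore gives $F_n(P,Q;D,E)=(-1)^nF_n(P,n-1-D-Q;D,n-1-P-E)$. This is the interchange of the last two rows. Thus every interchange of two rows or two columns multiplies $F$ by $(-1)^n$.

Put $\gamma=(n-1)/3$, and let a prime denote subtraction of $\gamma$. Let $\lambda_1,\lambda_2,\lambda_3$ be the means of the $\omega'_{ij}$ along the three even permutations, and $\mu_1,\mu_2,\mu_3$ the means along the odd ones. Each triple has sum zero. With

$$\sigma=P'+Q',\quad\rho=D'+E',\quad p=P'Q',\quad q=D'E',$$

we have $\lambda_1=(2\sigma+\rho)/3$, $\mu_1=(\sigma+2\rho)/3$ and

$$\lambda=(\lambda_1,\ D'-\mu_1,\ E'-\mu_1),\qquad\mu=(\mu_1,\ P'-\lambda_1,\ Q'-\lambda_1).$$

In terms of the elementary symmetric functions $e_2,e_3$, define

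$$\begin{aligned}\Delta&=e_2(\lambda)-e_2(\mu)=q-p,\\\Theta&=e_2(\lambda)+e_2(\mu)=p+q-\sigma\lambda_1-\rho\mu_1,\\S&=e_3(\lambda)+e_3(\mu)=\lambda_1q+\mu_1p,\\T&=e_3(\lambda)-e_3(\mu)=\lambda_1q-\mu_1p+\tfrac23\lambda_1\mu_1(\sigma-\rho).\end{aligned}\tag{9}$$

*Lemma 1*—$F_n$ is a linear combination of the monomials $\Delta^i\Theta^jS^kT^l$ with

$$i+2j+2k+3l\le n,\qquad i+l\equiv n\pmod2.\tag{10}$$

The coefficient of $\Delta^n$ is 1. If $n$ is even, the coefficient of $S^{n/2}$ is non-zero. If $n=2m+1\ge3$, the coefficients $A$ of $\Delta S^m$ and $B$ of $TS^{m-1}$ satisfy

$$A\ne0,\qquad B=(n-1)(n+2)A/15.\tag{11}$$

PROOF: Transposition interchanges $\lambda_2$ and $\lambda_3$ and fixes the other means. Its conjugates show that $F$ is symmetric in the $\lambda$'s and in the $\mu$'s, and so is a polynomial in the quantities (9). An interchange of rows exchanges the two triples, which gives the parity condition.

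Regard (9) as polynomials in $Q,E$. Their degrees are $1,2,2,3$, and their leading forms are respectively

$$D'E-P'Q,\qquad-\tfrac23(Q^2+QE+E^2),$$
$$\tfrac13\{(2Q+E)D'E+(Q+2E)P'Q\},\qquad\tfrac2{27}(2Q+E)(Q+2E)(Q-E).$$

These forms are algebraically independent. Indeed, the second and fourth are independent functions of $Q,E$, while the other two are linear in $P',D'$ with determinant $-QE(Q+E)$. Since (2) has degree $n$ in $Q,E$, we obtain (10).

Take the part of $F_n$ of degree $n$ in $Q,E$, put $Q=1$ and $D=(P+w)/E$, and let $E\to0$. The four leading forms become

$$w+\gamma,\qquad-\tfrac23,\qquad P+\tfrac13(2w-\gamma),\qquad\tfrac4{27}.$$

The part of $F_n$ becomes $n!$ times the coefficient of $x^n$ in

$$e^{(P+w)x}(1-x)^P=\exp\{wx-\tfrac12Px^2g(x)\},\qquad g(x)=1+\tfrac23x+\tfrac12x^2+\tfrac25x^3+\cdots.$$

Comparison of the coefficients of $w^n$ and of $P^{\lfloor n/2\rfloor}$ proves the assertions about $\Delta^n$ and $S^{n/2}$. It also gives $A=n!(-\tfrac12)^m/m!$.

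Finally, put $w=-\gamma=-2m/3$ and compare the coefficients of $P^{m-1}$. We find that $4B/27$ is $-2mA$ times the coefficient of $x^3$ in

$$e^{-\gamma x}g(x)^{m-1}=\exp\{-\tfrac23x+(m-1)(\tfrac5{18}x^2+\tfrac{67}{405}x^3+\cdots)\}.$$

That coefficient is $-4(n+2)/405$, which proves (11). ∎

Contiguous relations prevent certain neighbouring 3–j coefficients from vanishing together; this is the censorship rule of Donley¹¹. The next lemma applies the same idea outside the physical range and counts multiplicities. Call a row or column of $\omega$ *full* when its three entries are non-negative integers.

*Lemma 2*—Let the entries of $\omega$ be affine functions of $\tau$, none identically equal to one of $0,\dots,n-1$, and suppose that $F(\omega)=0$ for all $\tau$. Let $N_r$ count the pairs consisting of a row and a value of $\tau$ at which it is full, and define $N_c$ likewise for columns. Then $H(\tau)=F_{n+1}(P+1,Q+1;D,E)$ has degree at most $N_r+N_c$.

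PROOF: Let $\iota$ be the identity matrix and $\theta$ the matrix of the transposition $(12)$. For an arbitrary array $\omega$ we have

$$F(\omega+\iota)-F(\omega+\theta)=-(n+1)(\omega_{33}+1)F(\omega),\tag{12}$$
$$F(\omega+\theta)=(D+1)(E+1)F(\omega)-PQ\,F(\omega+\theta-\iota).\tag{13}$$

To obtain (12), subtract $F_{n+1}(P,Q;D,E)$ from each term on the left. Then use

$$[P+1]_k[Q+1]_k-[P]_k[Q]_k=k(P+Q+2-k)[P]_{k-1}[Q]_{k-1}$$

and its analogue for $D,E$. Equation (13) is Pascal's rule applied to (2).

For a permutation matrix $\pi$, let $\omega^\pi$ be the product of the three entries it selects. Substituting (12), taken at $\omega-\iota$, into (13) gives the case $(\pi,\pi')=(\iota,\theta)$ of the polynomial congruence

$$F(\omega+\pi')\equiv-n\,\omega^\pi F(\omega-\pi)\pmod{F(\omega)}.\tag{14}$$

The symmetries of $F$, together with (12), extend it to all $\pi,\pi'$.

Now return to the given line. Any non-negative integer array $\kappa$ with row and column sums $n$ is a sum $\pi_1+\cdots+\pi_n$ of permutation matrices. Put $\eta_k=\omega-\pi_1-\cdots-\pi_k$, $M_0=1$ and $M_{k+1}=M_k\eta_k^{\pi_{k+1}}$. Then $H$ divides $M_kF(\eta_k)$ in $\mathbb C[\tau]$ for $0\le k\le n$. For $k=0$ this is the hypothesis, and for $k=1$ it follows from (14) with $\pi'=\iota$. The inductive step is (14) at $\eta_k$, with $\pi'=\pi_k$ and $\pi=\pi_{k+1}$. Since $F(\eta_n)=1$,

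$$H\quad\text{divides}\quad\prod_{i,j}[\omega_{ij}]_{\kappa_{ij}}.\tag{15}$$

Each of these nine factors is a non-zero polynomial with only simple zeros.

Suppose that exactly $t$ rows and columns in all are full at $\tau_0$. It suffices to show that $H$ vanishes there to order at most $t$. If $t\ge3$, take $\kappa=n\iota$ in (15).

If $t\le2$, mark one cell in each full row or column. Give an unmarked cell the capacity $\omega_{ij}(\tau_0)$ if this is a non-negative integer, and give all other cells infinite capacity. By the max-flow min-cut theorem, some $\kappa$ respects these capacities provided that every $a\times b$ submatrix has total capacity at least $n(a+b-3)$.

Every row and column contains a cell of infinite capacity, so only $a=b=2$ needs checking. A $2\times2$ submatrix of capacity at most $n-1$ would make both its rows and both its columns full, contrary to $t\le2$. Hence such a $\kappa$ exists. For it, only the marked cells can contribute a zero at $\tau_0$ to (15). ∎

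## LINES OF ZEROS OF THE 3–J COEFFICIENT

*Theorem 2*—A straight line in the space of arguments of the 3–j coefficient containing infinitely many non-trivial zeros of degree $n$ exists if and only if $n=1$ or $3$. For $n=3$, every such line lies on the surface (5), up to a Regge symmetry.

PROOF: For $n=1$, take $(P,Q,D,E)=(\tau,4\tau,2\tau,2\tau)$. For $n=3$, take (7).

Conversely, consider such a line with $n\ge2$. Some entry of the Regge square equals $n$ infinitely often and so is constant. We may therefore use (1), and $F_n$ vanishes identically on the line. Choose the parameter $\tau$ so that $P,Q,D,E$ are integers at $\tau=0$ and their slopes are non-negative integers with no common factor.

If $\Delta$ had degree 2 in $\tau$, then $\Delta^n$ would be the only monomial of degree $2n$ in Lemma 1. Hence the block of slopes has determinant zero, and the slope of $\omega_{ij}$ is $u_iv_j$. Here $u=(u_1,u_2)$ and $v=(v_1,v_2)$ are pairs of coprime non-negative integers, $u_3=-u_1-u_2$ and $v_3=-v_1-v_2$.

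Put $h=v_1+v_2$. At successive integer points of a non-constant row the third entry changes by $h$. Such a row is therefore full at most $\lfloor(n-1)/h\rfloor+1$ times.

**Step 1. All four slopes are positive.** Otherwise, by symmetry, $P$ and $D$ are constants, each at least $n$. Write

$$(1-v_2x)^P(1+v_1x)^D=\sum c_kx^k.$$

The coefficient of $\tau^n$ in $F_n$ is $n!c_n$. Thus $c_n=0$, which requires $v_1,v_2>0$. A multiple zero of a derivative of a real-rooted polynomial is a zero of the polynomial itself. As $c_0=1$ and $P+D\ge n+2$, it follows that $c_{n+1}\ne0$. The coefficient of $\tau^{n+1}$ in $H$ is $(n+1)!(c_{n+1}-v_2c_n)$, so $\deg H=n+1$.

The first row and the three columns are never full. Lemma 2 gives

$$n+1\le2\lfloor(n-1)/h\rfloor+2.$$

Hence $h=2$, $n$ is odd, and each of the last two rows is full $(n+1)/2$ times. Both rows then pass through $(0,0,n-1)$. This gives $E=Q$ and $P=D$, so the zeros are trivial, a contradiction.

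**Step 2. The degree is odd and $\Delta$ is a non-zero constant.** When $p=q$, (9) gives

$$S=p(\sigma+\rho),\qquad27T=(\sigma-\rho)\{9p+2(2\sigma+\rho)(\sigma+2\rho)\}.\tag{16}$$

Apply these formulae to the slopes. The coefficients $S_3,T_3$ of $\tau^3$ in $S,T$ satisfy

$$S_3=u_1u_2v_1v_2(u_1+u_2)(v_1+v_2)>0,\qquad T_3/S_3=\phi(u)\phi(v)/27,$$

where

$$\phi(u)=\frac{(u_2-u_1)(2u_1+u_2)(u_1+2u_2)}{u_1u_2(u_1+u_2)}.$$

A monomial of Lemma 1 has degree at most $i+2j+3k+3l$ in $\tau$. For even $n$, only $S^{n/2}$ reaches degree $3n/2$, so $F_n$ cannot vanish identically. Thus $n=2m+1$. The same argument, applied to $\omega+\iota$, gives

$$\deg H=3m+3.\tag{17}$$

If $\Delta$ had degree 1, only $\Delta S^m$ would reach degree $3m+1$. So $\Delta$ is constant. Now only $\Delta S^m$ and $TS^{m-1}$ can reach degree $3m$, and (11) yields

$$\Delta=-\frac{(n-1)(n+2)}{405}\,\phi(u)\phi(v).\tag{18}$$

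On the other hand, $\Delta=DE-PQ-\gamma(D+E-P-Q)$, so that

$$3\Delta\ \text{is an integer}.\tag{19}$$

If $\Delta=0$, then $F_n=T(BS^{m-1}+\text{terms of lower degree in }\tau)$, and so $T=0$. The expression in braces in (16) is positive for large $\tau$. Thus $\sigma=\rho$ as well as $p=q$, and the zeros are trivial. Therefore $\Delta\ne0$. In particular $u_1\ne u_2$ and $v_1\ne v_2$, and by symmetry we may take $u_1<u_2$ and $v_1<v_2$.

**Step 3. Full rows and columns.** The quantities $\chi_i=v_1\omega'_{i2}-v_2\omega'_{i1}$ and $\xi_j=u_1\omega'_{2j}-u_2\omega'_{1j}$ are independent of $\tau$, and each triple has sum zero. The coefficient of $\tau$ in $\Delta$ is

$$u_2\chi_1-u_1\chi_2=v_2\xi_1-v_1\xi_2=0.$$

Hence there are constants $y,z$ with

$$\chi_i=u_iy,\qquad\xi_j=v_jz,\qquad\Delta=yz.\tag{20}$$

The last equation follows by evaluating $\Delta$ where $P'=0$. Since $yz\ne0$, the $\chi_i$ are distinct, and so are the $\xi_j$.

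If row $i$ is ever full, it is full at most $\lfloor\omega_{i2}(0)/v_2\rfloor+\lfloor\omega_{i3}(0)/h\rfloor+1$ times. Summing over the rows gives

$$N_r\le\psi(v)+3,\qquad\psi(v)=\Big\lfloor\frac{2m}{v_2}\Big\rfloor+\Big\lfloor\frac{2m}{v_1+v_2}\Big\rfloor.$$

This remains true if some row is never full, for then $N_r\le2\lfloor2m/h\rfloor+2$. Likewise $N_c\le\psi(u)+3$. By (17) and Lemma 2,

$$3m+3\le N_r+N_c\le\psi(u)+\psi(v)+6.\tag{21}$$

When $u=(1,2)$ we shall need the exact count for a column. Put $\delta_j=\omega_{2j}-2\omega_{1j}=v_jz-\gamma$, so that $\sum\delta_j=-2m$. Column $j$ is full exactly when $\omega_{1j}$ is an integer with

$$\max(0,-\delta_j/2)\le\omega_{1j}\le(2m-\delta_j)/3.\tag{22}$$

**Step 4. The case $n\ge5$, with $3\mid(u_2-u_1)(v_2-v_1)$.** Transposing if necessary, suppose that $3\mid v_2-v_1$. Then $\psi(v)\le9m/10$ and $\psi(u)\le5m/3$, so (21) gives $m\le6$. The relevant values are as follows.

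| $n$ | 5 | 7 | 9 | 11 | 13 |
|---|---|---|---|---|---|
| Least $\psi(u)+\psi(v)$ allowed by (21) | 3 | 6 | 9 | 12 | 15 |
| $\psi(1,2)$ | 3 | 5 | 6 | 8 | 10 |
| Largest $\psi(u)$ for other $u$ | 2 | 3 | 4 | 5 | 7 |
| $\psi(1,4)$ | 1 | 2 | 3 | 4 | 5 |
| $\psi(2,5)$ | 0 | 1 | 2 | 3 | 3 |
| Largest $\psi(v)$ for other $v$ | 0 | 0 | 2 | 2 | 2 |

Four possibilities remain.

(i) $n=5$, $u=(1,3)$, $v=(1,4)$. By (18), $\Delta=-49/15$, contrary to (19).

(ii) $n=7$, $u=(1,2)$, $v=(2,5)$. Here $\Delta=-72/35$, contrary to (19).

(iii) $n=5$, $u=(1,2)$, $v\ne(1,4)$. Equality holds in (21), so $N_c=6$ and each column is full twice. By (22), each $\delta_j$ is $1$, $0$ or $-2$. But the $\delta_j$ are distinct and have sum $-4$, which is impossible.

(iv) $u=(1,2)$, $v=(1,4)$. Here $\Delta=-(n-1)(n+2)/15$, so (19) leaves $n=11$ or $13$. Equality holds in (21). Thus $N_c=\lfloor5m/3\rfloor+3$, and every row and column is full at least once. Summing the counts in (22), we get

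$$N_c\le\lfloor8m/3\rfloor+3-\sum_j\max(0,\lceil-\delta_j/2\rceil).$$

The last sum is therefore at most $m=\sum(-\delta_j/2)$, which forces every $\delta_j$ to be even and non-positive. Hence $z-\gamma$ is even and $-\gamma/5\le z\le\gamma/4$.

For $n=13$ this gives $z=0$, which is excluded. For $n=11$ it gives $z=-2/3$, and so $y=13$. Then $\omega_{22}-4\omega_{21}=2y-3\gamma=16>n-1$. The second row is never full, a contradiction.

**Step 5. The case $n\ge5$, with $3\nmid(u_2-u_1)(v_2-v_1)$.** In each of $\phi(u)$ and $\phi(v)$, the prime 3 divides the denominator but not the numerator. By (18) and (19), $3^5$ divides $(n-1)(n+2)$. So 81 divides $n-1$ or $n+2$. It follows that $\gamma$ is an integer, $\gamma\ge26$ and $m\ge39$.

For a pair other than $(1,2)$ we have $\psi\le7m/6$, and (21) would then give $m\le18$. Hence $u=v=(1,2)$. By (20), the line is

$$D=2P+y-\gamma,\qquad E=2P+z-\gamma,\qquad Q=4P+2y+2z-3\gamma,$$

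where $y,z$ are integers. By (18), $yz=-20\gamma(\gamma+1)/81$.

Consider the point where $Q=1$. There $2P=n/2-y-z$, so $D$ and $E$ are not integers. Since

$$F_n(P,1;D,E)=[D]_{n-1}[E]_{n-1}\{(D-n+1)(E-n+1)-nP\},$$

the expression in braces vanishes. This says that $yz+4\gamma(y+z+\gamma-1)=0$, whence

$$y+z=-(76\gamma-86)/81<-4\gamma/5.$$

As $yz<0$, we may suppose after a transposition that $z<-4\gamma/5$. Then

$$\delta_1<-9\gamma/5,\qquad\delta_2<-13\gamma/5,\qquad\delta_3>7\gamma/5.$$

The three intervals (22) have lengths at most $7\gamma/10$, $17\gamma/30$ and $8\gamma/15$, so $N_c\le9\gamma/5+3$. Also $N_r\le5\gamma/2+3$. Now (21) gives $9\gamma/2+3\le43\gamma/10+6$, that is, $\gamma\le15$. This is a contradiction.

**Step 6. The case $n=3$.** Each row and column is full at most once, and so, by (21), exactly once. The three full rows form a non-negative integer array $M$ with row sums 2. Its rows are distinct, because the $\chi_i$ are. Its column sums are $(2,2,2)+t(v_1,v_2,-h)$ for some integer $t$. If $t\ne0$, they must be $(1,0,5)$, and two rows would equal $(0,0,2)$. So $t=0$.

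Thus $M$ is a sum of two permutation matrices and has distinct rows. It is therefore $2\pi$ or $\mathbf1-\pi$, where $\pi$ is a permutation matrix and $\mathbf1$ is the array of ones. In either case the $\chi_i$ are proportional to

$$-v_1-2v_2,\qquad2v_1+v_2,\qquad v_2-v_1,$$

according as $\pi(i)=1,2,3$. By (20), $\pi(3)=1$. After interchanging the first two rows if necessary, we have $\pi(2)=2$, and $u$ is proportional to $(v_2-v_1,\,2v_1+v_2)$. Then $\phi(u)\phi(v)=27$. Formula (18), which does not require $u_1<u_2$, gives $\Delta=-2/3$, or

$$3(PQ-DE)=2(P+Q-D-E+1).\tag{23}$$

Every row of $\omega-M$ is a multiple of $(v_1,v_2,-h)$, so its upper left minor vanishes. This gives $PQ-DE=2P$ if $M=2\pi$, and $PQ-DE=Q-D-E+1$ if $M=\mathbf1-\pi$. By (23), each of these equations implies the other. Together they are equivalent to (5). ∎

In conclusion, the constraints of degree 3 for both coefficients have closed form solutions, giving at least $CN\log N$ non-trivial zeros with $J\le N$ for large $N$. For the 3–j coefficient, 3 is the highest fixed degree in which non-trivial zeros can form an infinite family along a line. We have not proved the corresponding restriction for the 6–j coefficient, and Theorem 2 does not exclude infinite non-linear families of higher degree.
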